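# Memory, Forgetting and the Optimal Rate of In-Context Learning from Noisy Interleaved Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer can take a gradient step on its context if every token holds an input together with its label. When inputs and labels arrive as separate tokens, the network has to pair them first. We determine what this costs for causal networks of any depth, on $N$ independent examples with noisy labels. The relevant resource is one number $B$: the memory of the final state plus the total amount forgotten. For gated models, forgetting is minus the summed log-determinant of the state updates.

For smooth, identifiable task families on finite vocabularies with positive label probabilities, we find the exact asymptotic risk at $B=\kappa N$ for every $\kappa>0$. It is attained by lossy copying followed by one preconditioned gradient step from a pilot estimate. For Gaussian linear regression in dimension $d$ with noise variance $\sigma^2$, the optimal excess risk is

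$$(1+o(1))\,\frac{\sigma^2 d}{N\,\big(1-e^{-2B/(dN)}\big)}$$

when $d\to\infty$, $\sigma^2\asymp d$, $N\gg d$ and $B\gg d^2\log N$. Two linear attention layers and a readout attain it, paying either with a gate or with memory. The lower bound is non-asymptotic. It implies that, on this task, ungated causal linear Transformers with a bounded fixed-point state have an error floor that no context length removes.

## 1 Introduction

Von Oswald et al. (2023) proposed that a Transformer learns in context in two stages. It assembles a loss from its input sequence, and then it descends that loss. The second stage is now well studied. The optimal single layer is known (Ahn et al., 2023; Mahankali et al., 2024), and there are upper and lower bounds on depth (Vladymyrov et al., 2024; Gatmiry et al., 2024). All of these results assume that the pair $(x_i,y_i)$ already occupies one token.

The first stage is less well understood. Proposition 3 of von Oswald et al. merges neighbouring tokens with a copying layer, using positional encodings whose dimension grows with the context. In their experiments, this layer could be trained only with a softmax. Recurrent architectures often provide for copying explicitly, with a shift or a short convolution (Fu et al., 2023; Wang et al., 2025). We ask whether copying is necessary, what it costs, and whether some deeper circuit can do better than copying followed by gradient descent.

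Our contributions are the following.

- We prove a bound for every causal network. The Fisher information in its final state is at most that of $N$ lossy copies of the inputs, each costing at most $B/N$ nats (Theorem 1). Depth, token-wise nonlinearities and positional encodings enter only through $B$.
- For regular task families on finite vocabularies, we show that this bound gives the exact asymptotic risk. A learner that copies and then takes one gradient step on a squared loss built in context attains it (Theorem 2).
- For noisy Gaussian linear regression, we evaluate the bound in closed form. In high dimension we attain it with linear attention, both with and without a gate (Theorem 3).

Known memory lower bounds for recurrent models concern recall and the copying of long strings (Jelassi et al., 2024; Arora et al., 2024), tasks that require a large state. Our tasks have small sufficient statistics, and each input is needed for only one more token. The obstruction is that an invertible update cannot discard the input afterwards.

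This idea goes back to Landauer (1961). Nayak (1999) used entropy growth to show that quantum automata, which include reversible ones, need a large state to remember their last symbol. One half of our proof of Theorem 1 adapts his argument. Related quantities appear in the thermodynamics of prediction (Still et al., 2012) and in the memory of linear recurrent networks (Ganguli et al., 2008).

The closest work on interleaved examples is by Xing et al. (2024). They analyze specific two-layer constructions on noiseless tasks, and obtain squared error of order $1/\log N$ with uniform causal attention and $1/N$ with large positional encodings. Arda et al. (2026) show that linear attention of fixed depth fails on a regression task that also requires retrieval by content. We instead optimize over all causal networks and find the sharp trade-off.

Expressions closely related to ours appear as achievable variances in two-party estimation (Han and Amari, 1998), and Hadar et al. (2019) found the exact communication cost of estimating a correlation. Communication bounds do not give our result, because a recurrent network passes its whole state between input and label tokens $2N$ times.

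## 2 Causal networks *must* store or forget in order to copy

A task is a parameter $\theta\in\mathbb R^k$. Given $\theta$, the examples are independent, with $x_i\sim P$ and $y_i\sim p_\theta(\cdot\mid x_i)$. The tokens are $z_{2i-1}=x_i$ and $z_{2i}=y_i$ for $i\le N$. A *causal learner* updates a state by

$$s_t=\Phi_t(s_{t-1},z_t),$$

starting from an $s_0$ that is independent of the task and the data. Its prediction $\hat y$ is any function of $s_{2N}$ and a fresh input $x_{\rm test}\sim P$. Under a prior on $\theta$, its excess risk is

$$R=\mathbb E\,\big\|\hat y-\mathbb E_\theta[y\mid x_{\rm test}]\big\|^2 .$$

All spaces are standard Borel, all maps are measurable, and logarithms are natural.

### Memory and forgetting

Give the state space at time $t$ a $\sigma$-finite measure $\mu_t$, such as counting or Lebesgue measure. The update *forgets* $j_t(s,z)\in\mathbb R$ if, for every $z$ and every $\varphi\ge0$,

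$$\int \varphi(\Phi_t(s,z))\,e^{-j_t(s,z)}\,\mu_{t-1}(ds)\le\int\varphi\,d\mu_t. \tag{1}$$

For an injective smooth update with nonzero Jacobian, we can take $j_t=-\log|\det\partial_s\Phi_t|$. On a finite state space, we can take the logarithm of the number of states that $\Phi_t(\cdot,z)$ sends to $\Phi_t(s,z)$.

Let $s_0$ have density $f_0$, and fix any probability density $q$ on the final state space. The learner's *budget* on task $\theta$ is

$$B_\theta=\underbrace{\mathbb E_\theta\log\frac{f_0(s_0)}{q(s_{2N})}}_{\text{memory }M}\;+\;\underbrace{\mathbb E_\theta\sum_{t=1}^{2N}j_t(s_{t-1},z_t)}_{\text{forgetting }F}, \tag{2}$$

where both variables are assumed integrable.

For a state of $b$ bits, a fixed $s_0$ and uniform $q$ give $M=b\log2$. For a state in $\mathbb R^D$ started from $\mathcal N(0,\delta^2I)$, whose final coordinates have second moments at most $r^2$, a Gaussian $q$ gives $M\le D\log(r/\delta)$.

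The learner may use a random seed that is independent of the task and the data. Appending the seed to the state, with its own law as reference measure, leaves (2) unchanged.

Deep attention models fit this description. Suppose that layer $l$ has state $S^l$ and computes

$$S^l_t=\Phi^l_t(S^l_{t-1};e^l_t),\qquad e^{l+1}_t=m^l_t(e^l_t,S^l_t),$$

where $e^1_t$ embeds $z_t$. The maps $m^l_t$ are arbitrary, so they cover attention readouts, MLPs, normalization and positional encodings.

**Proposition 1.** *If every $\Phi^l_t(\cdot\,;e)$ is injective and $C^1$ with nonzero Jacobian, the stack satisfies (1) with $j_t=-\sum_l\log|\det\partial_S\Phi^l_t|$. If every $\Phi^l_t(\cdot\,;e)$ is a permutation of a finite set, it satisfies (1) with $j_t=0$.*

The second case includes ungated linear attention in fixed-point arithmetic, where rounded increments are added to modular counters. The table lists some common layers.

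| Update | Forgetting per token |
|---|---|
| Linear attention, $S\leftarrow S+vk^\top$ | $0$ |
| Gated linear attention (Yang et al., 2024), $S\leftarrow\Gamma\odot S+vk^\top$, $\Gamma_{ab}>0$ | $-\sum_{a,b}\log\Gamma_{ab}$ |
| Delta rule (Schlag et al., 2021), unit key, step $\beta<1$, values in $\mathbb R^{d_v}$ | $-d_v\log(1-\beta)$ |
| Gradient step $\eta\le\frac12$ on $D$ fast weights, Hessian norm at most 1 | at most $2\eta D$ |
| Overwriting a register of $b$ bits, as in a token shift | $b\log2$ |
| Appending $b$ bits to a softmax key–value cache | $0$, while $M$ grows by $b\log 2$ |

### The cost and the value of a copy

Fix $\theta$. Assume that the score $g(x,y)=\nabla_\theta\log p_\theta(y\mid x)$ is square integrable and satisfies $\mathbb E[g\mid x]=0$.

A *copy* is a random variable $u$ that is conditionally independent of $y$ given $x$. If $u$ is available at both tokens, an attention layer can add $a(u,x)$ to its state at the input and $b(u,y)$ at the label. Let $\mathcal A_u$ be the closure in $L^2$ of the sums $a(u,x)+b(u,y)$ with square-integrable terms. We define the *cost* and the *value* of the copy as

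$$c_\theta(u)=I(u;x\mid y),\qquad J_\theta(u)=\operatorname{Cov}\big(\operatorname{Proj}_{\mathcal A_u}g\big), \tag{3}$$

where the projection acts on each coordinate. The Fisher information in the final state is

$$\mathcal F_\theta=\operatorname{Cov}\Big(\mathbb E_\theta\Big[\sum_{i\le N}g(x_i,y_i)\,\Big|\,s_{2N}\Big]\Big).$$

**Theorem 1.** *For every causal learner and every $N$, there is a copy $u$ with*

$$c_\theta(u)\le B_\theta/N\qquad\text{and}\qquad\mathcal F_\theta\preceq N\,J_\theta(u).$$

*One can take $u=(i,s_{2i-1})$, viewed as a copy of $x_i$, with $i$ uniform on $\{1,\dots,N\}$.*

The proofs are in Appendices A.1 and A.2. We add three comments.

- **The two extremes.** The exact copy $u=x$ has the full Fisher information of one example. A constant copy is free. Its value is that of the statistics $\sum_ia(x_i)+\sum_ib(y_i)$, which do not change when the labels are shuffled.
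- **Copying is necessary.** Any information beyond these unpaired statistics requires the state to carry information about the latest input. The total amount carried is limited by $M+F$.
- **Deterministic real states.** A real-valued network started at zero has no initial density. If adding $\mathcal N(0,\delta^2I)$ to its initial state changes its prediction by at most $\epsilon$ in $L^2$, the risk bounds below apply to $(\sqrt R+\epsilon)^2$, with the budget of the perturbed network.

## 3 Copying and a gradient step *are* optimal on finite vocabularies

We call a task family *regular* if it has the following properties.

1. Inputs and labels lie in finite sets $\mathcal X$ and $\mathcal Y$, each with at least two elements, and $P$ is positive. Labels are real vectors, for example one-hot class labels.
2. The parameter ranges over a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. The prior density $\pi$ is positive and $C^1$ in the interior.
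3. The probabilities $p_\theta(y\mid x)$ are positive and $C^2$ on a neighbourhood of $\Theta$. The map $\theta\mapsto p_\theta$ is injective on $\Theta$ and has injective derivative there.

The value (3) is then explicit. Write $p_{\theta,x}$ for the vector $p_\theta(\cdot\mid x)$. For a distribution $\nu$ on $\mathcal X$, put

$$D_\theta(\nu)=\sum_x\nu(x)\nabla_\theta p_{\theta,x},\qquad C_\theta(\nu)=\sum_x\nu(x)\big(\operatorname{diag}p_{\theta,x}-p_{\theta,x}p_{\theta,x}^\top\big).$$

Let $\nu_u$ be the law of $x$ given $u$, and let $^+$ denote the pseudoinverse. Appendix A.3 shows that

$$J_\theta(u)=\mathbb E\big[D_\theta(\nu_u)^\top C_\theta(\nu_u)^+D_\theta(\nu_u)\big]. \tag{4}$$

Stack the vectors $\sqrt{P(x)}\,\mathbb E_\theta[y\mid x]$ into $\psi(\theta)$, and let $G_\theta=\nabla\psi^\top\nabla\psi$. Define

$$V(\theta,\kappa)=\inf\big\{\operatorname{tr}\big(G_\theta J_\theta(u)^{-1}\big):\ c_\theta(u)\le\kappa,\ J_\theta(u)\succ0\big\}.$$

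**Theorem 2.** *Fix a regular task family and $\kappa>0$. Let $R_N^*(\kappa)$ be the infimum of the excess risk over all causal learners with $B_\theta\le\kappa N$ for every $\theta\in\Theta$. Then*

$$\lim_{N\to\infty}N\,R_N^*(\kappa)=\int_\Theta V(\theta,\kappa)\,\pi(\theta)\,d\theta .$$

*The limit is approached by learners with $M=O(\log N)$ that work as follows.*

1. *Form a pilot estimate $\tilde\theta$ from the first $o(N)$ examples.*
2. *For each of the remaining $n$ examples, pass a finitely valued copy $u_i$ of $x_i$ to the label token.*
3. *Take one gradient step from $\tilde\theta$, preconditioned by $J_{\tilde\theta}(u)^{-1}$, on the squared loss*

$$L(\vartheta)=\frac12\sum_u\frac{r_u(\vartheta)^\top C_{\tilde\theta}(\nu_u)^+\,r_u(\vartheta)}{\Pr(u)},\qquad r_u(\vartheta)=\frac1n\sum_{i:\,u_i=u}\big(\mathbf 1_{y_i}-p_{\vartheta,x_i}\big). \tag{5}$$

Here $\mathbf 1_y$ is the one-hot vector of $y$. The proof is in Appendices A.3 to A.5.

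- **Both stages are optimal.** The two-stage mechanism proposed by von Oswald et al. is asymptotically as good as any causal network with the same budget, on every regular family. The budget determines how lossy the copy should be.
- **The layers used.** The loss (5) depends only on the counts of $(u_i,x_i)$ and of $(u_i,y_i)$, which ungated linear attention accumulates. The copy is made by a piecewise affine recurrent unit with random position-dependent offsets. This unit is not a standard layer. Section 4 uses linear attention in its place.
- **An example.** Let $x$ be a uniform sign, flipped with probability $\theta$ to give $y$. With $m=\mathbb E[x\mid u]$, formula (4) gives $J=\mathbb Em^2/(\theta(1-\theta))$. Expanding $c=I(u;x)-I(u;y)$ gives $c=\mathbb E\,\chi(m^2)$, where
$$\chi(e)=\sum_{l\ge1}\frac{1-(1-2\theta)^{2l}}{2l(2l-1)}\,e^l .$$
Since $\chi$ is convex, a constant $m^2$ is optimal. The best learner therefore has the accuracy of $N\chi^{-1}(\kappa)$ paired examples, until $\kappa$ reaches $\chi(1)=H(x\mid y)$.

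## 4 Does linear self-attention reach the limit on regression tasks?

We now take

$$w\sim\mathcal N(0,I_d),\qquad x_i\sim\mathcal N(0,I_d),\qquad y_i=w^\top x_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),$$

with all three sources independent, $d\ge3$ and $\sigma>0$. In this section, the budget of a learner means $\mathbb E_wB_w$. Define

$$n_d(B)=N\big(1-e^{-2B/(dN)}\big)\le\min\{N,\,2B/d\}.$$

Our construction uses the blurred copy $h_i=\sum_{j\le i}\gamma^{i-j}x_j$, with $0<\gamma<1$. A first linear attention layer can produce it in two ways. It can apply the gate $\gamma$ at each input token. Alternatively, it can be ungated and use the scalar keys $\gamma^{-j}$ and queries $\gamma^i$.

A second, ungated layer uses $h_i$ as key and the raw token as value. It accumulates $\sum_ih_ix_i^\top$ at the inputs and $\sum_ih_iy_i$ at the labels. From these sums, the readout takes two steps of

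$$\hat w\leftarrow\hat w-\frac1N\sum_{i=1}^N(\hat w^\top x_i-y_i)\,h_i, \tag{6}$$

starting at zero. This is the gradient descent update of von Oswald et al. with the key $x_i$ replaced by its copy. In statistical terms, $h_i$ is an instrumental variable.

**Theorem 3.** *In this regression model the following hold.*

*(a) For every $N$, every causal learner with budget at most $B$ satisfies*

$$R\ge\left(\frac1{d-2}+\frac{n_{d-1}(B)}{(d-1)\sigma^2}\right)^{-1}.$$

*(b) There is a universal constant $C$ with the following property. Let $n=n_d(B_0)\ge d$ and $\Lambda=N(\sigma+1/\sigma)$. The learner (6) with $\gamma=e^{-B_0/(dN)}$ can be implemented with budget at most $B_0+Cd^2\log\Lambda$ and risk*

$$R\le\frac{\sigma^2d}{n}\left(1+C\sqrt{\frac dn}+C\frac{d^2}{\sigma^2n}\right).$$

*One implementation is gated and has $F=B_0$. Another is ungated, uses fixed-point arithmetic, and has $F=0$.*

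*(c) Suppose $d\to\infty$, $\sigma^2\asymp d$, $N/d\to\infty$ and $B/(d^2\log N)\to\infty$. Then the optimal risk at budget $B$ is $(1+o(1))\,\sigma^2d/n_d(B)$, and both implementations attain it.*

The proof is in Appendices A.6 and A.7. The theorem has several consequences.

- **Ungated models stop learning.** A causal fixed-point linear Transformer with $M$ nats of state has $n_{d-1}\le2M/(d-1)$ for every $N$, whatever its depth, MLPs and positional encodings. With $d$, $\sigma$ and the number of counters fixed, and $O(\log N)$ bits per counter, its risk is $\Omega(1/\log N)$. On concatenated tokens, one ungated layer computes $\frac1N\sum_iy_ix_i$ and has risk $d(d+1+\sigma^2)/N$.
- **Some layer has to keep forgetting.** Fix $d$ and $\sigma$. If $M=o(N)$, a risk of $O(1/N)$ requires $F=\Omega(N)$. A fixed stack of online gradient learners as in the table, with steps $\eta_t=O(1/t)$, forgets only $O(\log N)$. It cannot reach this rate with sublinear memory.
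- **The exchange rate.** In regime (c), storing or forgetting $b$ bits per input coordinate gives efficiency $1-4^{-b}$. This is 75% for one bit and over 99% for four bits.

## 5 Discussion

Placing an input and its label in one token removes a real constraint on causal networks. Accumulating gradients is an invertible operation and needs little memory. Passing each input to its label has a cost for every example, which must be paid by a growing state or by forgetting. Key–value caches, gates and short convolutions are different ways of paying it, and the same bound applies to all of them. In the settings we solved, copying followed by gradient-type updates makes the best use of the budget.

Our results describe the best network, and do not show that training finds it. The lower bounds matter when the budget per example is small, and may be slack for large models on short contexts. They also do not explain the training failure reported by von Oswald et al., whose experiment used short noiseless contexts and no causal mask.

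Two questions remain open. Theorem 3(a) becomes trivial as $\sigma\to0$, and we do not know the cost of noiseless regression. We also do not know whether gated linear attention alone attains the limit of Theorem 2 on every regular family.

## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS.
- Arda, Cayci, Eryilmaz (2026). A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341.
- Arora et al. (2024). Simple linear attention language models balance the recall-throughput tradeoff. ICML.
- Fu, Dao, Saab, Thomas, Rudra, Ré (2023). Hungry Hungry Hippos: towards language modeling with state space models. ICLR.
- Ganguli, Huh, Sompolinsky (2008). Memory traces in dynamical systems. PNAS.
- Gatmiry, Saunshi, Reddi, Jegelka, Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
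- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli.
- Hadar, Liu, Polyanskiy, Shayevitz (2019). Communication complexity of estimating correlations. STOC.
- Han, Amari (1998). Statistical inference under multiterminal data compression. IEEE Trans. Inf. Theory.
- Jelassi, Brandfonbrener, Kakade, Malach (2024). Repeat after me: Transformers are better than state space models at copying. ICML.
- Landauer (1961). Irreversibility and heat generation in the computing process. IBM J. Res. Dev.
- Mahankali, Hashimoto, Ma (2024). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR.
- Nayak (1999). Optimal lower bounds for quantum automata and random access codes. FOCS.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab.
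- Schlag, Irie, Schmidhuber (2021). Linear Transformers are secretly fast weight programmers. ICML.
- Still, Sivak, Bell, Crooks (2012). Thermodynamics of prediction. Phys. Rev. Lett.
- Townsend, Bird, Barber (2019). Practical lossless compression with latent variables using bits back coding. ICLR.
- Vladymyrov, von Oswald, Sandler, Ge (2024). Linear Transformers are versatile in-context learners. NeurIPS.
- von Oswald, Niklasson, Randazzo, Sacramento, Mordvintsev, Zhmoginov, Vladymyrov (2023). Transformers learn in-context by gradient descent. ICML. arXiv:2212.07677.
- Wang, Shi, Fox (2025). Test-time regression: a unifying framework for designing sequence models with associative memory. arXiv:2501.12352.
- Wyner, Ziv (1976). The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory.
- Xing, Lin, Xu, Suh, Song, Cheng (2024). Theoretical understanding of in-context learning in shallow Transformers with unstructured data. arXiv:2402.00743.
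- Yang, Wang, Shen, Panda, Kim (2024). Gated linear attention Transformers with hardware-efficient training. ICML.

## A Appendix

### A.1 Proof of Proposition 1

Fix the token. The input $e^l_t$ depends only on the states of the layers below $l$. Hence the new state of layer $l$ and its Jacobian depend only on the old states of layers $1,\dots,l$.

In the left side of (1), integrate first over the old state of the top layer. By injectivity and change of variables, this integral is at most the integral of $\varphi$ over all new states of that layer, multiplied by the Jacobians of the lower layers. Repeating this from top to bottom gives (1). In the finite case, the same argument applies with sums. ∎

### A.2 Proof of Theorem 1

Let $u_i=s_{2i-1}$. The state $s_{2i-2}$ is independent of $(x_i,y_i)$, so $u_i$ is a copy of $x_i$.

**Value.** Fix $v\in\mathbb R^k$. Put $g_i=v^\top g(x_i,y_i)$, $Z_i=\sum_{j\le i}g_j$ and $\bar Z_i=\mathbb E[Z_i\mid s_{2i}]$. Let

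$$b=\bar Z_i,\qquad a=\mathbb E[\bar Z_{i-1}\mid u_i,x_i].$$

Then $b$ is a function of $(u_i,y_i)$, so $b-a\in\mathcal A_{u_i}$.

The variable $b$ depends on the past only through $s_{2i-2}$, which gives $\mathbb E[bZ_{i-1}]=\mathbb E[b\bar Z_{i-1}]$. Given $(u_i,x_i)$, the label $y_i$ is independent of $s_{2i-2}$, so this equals $\mathbb E[ba]$. Therefore

$$\mathbb Eb^2=\mathbb E[bZ_i]=\mathbb E[ba]+\mathbb E[bg_i].$$

Since $\mathbb E[ag_i]=0$, we can rewrite this as

$$\mathbb Eb^2=\mathbb Ea^2+2\,\mathbb E[(b-a)g_i]-\mathbb E(b-a)^2 .$$

By the variational description of an orthogonal projection,

$$v^\top J_\theta(u)v=\sup_{f\in\mathcal A_u}\big(2\,\mathbb E[f\,v^\top g]-\mathbb Ef^2\big). \tag{7}$$

Together with $\mathbb Ea^2\le\mathbb E\bar Z_{i-1}^2$, this gives $\mathbb E\bar Z_i^2\le\mathbb E\bar Z_{i-1}^2+v^\top J_\theta(u_i)v$. Summing over $i$ yields $\mathcal F_\theta\preceq\sum_iJ_\theta(u_i)$.

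**Cost.** By (1), preimages of null sets under $\Phi_t(\cdot,z)$ are null. Inductively, $s_{2i}$ has a density $f_i$, and $u_i$ has conditional densities $r_i(u\mid x)$ and $\bar r_i(u\mid y)$. Define

$$\lambda_i=\log\frac{r_i(u_i\mid x_i)\,e^{-j_{2i-1}}}{f_{i-1}(s_{2i-2})},\qquad\lambda_i'=\log\frac{f_i(s_{2i})\,e^{-j_{2i}}}{\bar r_i(u_i\mid y_i)},\qquad\lambda_*=\log\frac{q(s_{2N})}{f_N(s_{2N})}.$$

Conditioning on $x_i$ and applying (1) to $\varphi=r_i(\cdot\mid x_i)$ gives $\mathbb Ee^{\lambda_i}\le1$. Conditioning on $y_i$ and applying (1) to $\varphi=f_i$ gives $\mathbb Ee^{\lambda_i'}\le1$. Also $\mathbb Ee^{\lambda_*}\le1$. Each of these variables therefore has an integrable positive part and a nonpositive mean.

The densities $f_i$ telescope:

$$\sum_i\log\frac{r_i(u_i\mid x_i)}{\bar r_i(u_i\mid y_i)}=\sum_i(\lambda_i+\lambda_i')+\lambda_*+\log\frac{f_0(s_0)}{q(s_{2N})}+\sum_tj_t .$$

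Since $u_i$ is a copy, the $i$-th term on the left has mean $I(u_i;x_i\mid y_i)$, and its negative part is integrable. Taking expectations gives $\sum_ic_\theta(u_i)\le B_\theta$.

Finally, take $u=(i,u_i)$ with $i$ uniform. Its cost and value are the averages of those of the $u_i$. ∎

### A.3 Copies on finite vocabularies

We first prove (4). In (7), the best $a$ for a given $b$ is $-\mathbb E[b\mid u,x]$, because $g$ is orthogonal to all functions of $(u,x)$. Writing $b_u=b(u,\cdot)$, the objective becomes

$$\mathbb E\big[2\,b_u^\top D_\theta(\nu_u)v-b_u^\top C_\theta(\nu_u)b_u\big].$$

By positivity of $p_\theta$, the kernel of $C_\theta(\nu)$ consists exactly of the constant vectors. The columns of $D_\theta(\nu)$ are orthogonal to them. Thus $C_\theta(\nu)^+$ is continuous in $(\theta,\nu)$, and the bounded choice $b_u=C^+Dv$ is optimal. This proves (4).

A copy matters only through the law $\rho$ of $\nu_u$. This law ranges over the probability measures on the simplex with mean $P$, a convex and weakly compact set. Both $J_\theta(\rho)$ and $c_\theta(\rho)=H(x\mid y)-H(x\mid y,u)$ are affine in $\rho$ and jointly continuous in $(\theta,\rho)$. At a fixed $\theta$, Carathéodory's theorem lets us replace $\rho$ by a finitely supported measure with the same mean, cost and value.

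For $J\succeq0$, define

$$\Psi(\theta,J)=\sup_A\big(2\langle A,\nabla\psi(\theta)\rangle-\operatorname{tr}(AJA^\top)\big).$$

This function is lower semicontinuous, decreasing in $J$, and homogeneous of degree $-1$ in $J$. It equals $\operatorname{tr}(G_\theta J^{-1})$ when $J\succ0$.

Suppose $c_\theta(\rho)\le\kappa$ and $0<\alpha<1$. Form a mixture $\rho'$ that uses $\rho$ with probability $1-\alpha$, the exact copy with probability $\alpha\min\{1,\kappa/(2\log|\mathcal X|)\}$, and a constant copy otherwise. The exact copy has positive definite value, by regularity. Hence

$$c_\theta(\rho')<\kappa,\qquad J_\theta(\rho')\succ0,\qquad\Psi(\theta,J_\theta(\rho'))\le\frac{\Psi(\theta,J_\theta(\rho))}{1-\alpha}. \tag{8}$$

The exact-copy component also shows that $V(\cdot,\kappa)$ is bounded. Letting $\alpha\to0$ gives

$$V(\theta,\kappa)=\min_{\rho:\,c_\theta(\rho)\le\kappa}\Psi(\theta,J_\theta(\rho)). \tag{9}$$

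By compactness, $V(\cdot,\kappa)$ is lower semicontinuous.

### A.4 Proof of Theorem 2: lower bound

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Stack the vectors $\sqrt{P(x)}\,\hat y(s_{2N},x)$ into $T$, so that $R=\mathbb E\|T-\psi(\theta)\|^2$. Projecting $\hat y$ onto the convex hull of $\mathcal Y$ does not increase the risk, so we may assume that $T$ is bounded.

Let $\tau(\theta)=\mathbb E_\theta T$ and $\bar Z=\mathbb E_\theta[\sum_ig(x_i,y_i)\mid s_{2N}]$. Differentiating the finite likelihood gives $\nabla\tau=\mathbb E_\theta[(T-\psi)\bar Z^\top]$.

Let $A(\theta)$ be a smooth matrix field with compact support in the interior of $\Theta$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int\pi\,\langle A,\nabla\tau-\nabla\psi\rangle\Big|\le C_A\sqrt R,\qquad C_A^2=\int\frac{\|\operatorname{div}(\pi A)\|^2}{\pi}<\infty,$$

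where the divergence is taken row by row. We also have

$$2\int\pi\,\langle A,\nabla\tau\rangle=2\,\mathbb E\big[(T-\psi)^\top A\bar Z\big]\le NR+\frac1N\int\pi\operatorname{tr}(A\mathcal F_\theta A^\top).$$

By Theorem 1, it follows that

$$NR+2C_A\sqrt R\ge\int\pi\,f(\theta,A(\theta)),$$

where

$$f(\theta,A)=2\langle A,\nabla\psi\rangle-\max_{\rho:\,c_\theta(\rho)\le\kappa}\operatorname{tr}(AJ_\theta(\rho)A^\top).$$

Along any sequence with $NR$ bounded, $\sqrt R\to0$. Hence $\liminf NR_N^*(\kappa)\ge\int\pi f(\theta,A(\theta))$.

It remains to optimize the field. The feasible matrices $J$ form a compact convex set, and the objective is concave in $A$ and linear in $J$. Sion's minimax theorem and (9) give $\sup_Af(\theta,A)=V(\theta,\kappa)$.

The function $f$ is measurable in $\theta$, continuous in $A$, and bounded on bounded sets. Take a dense sequence $A_1=0,A_2,\dots$ of matrices. Then $\max_{j\le m}f(\theta,A_j)$ is nonnegative and increases to $V(\theta,\kappa)$. Each such maximum is realized by a simple field, which is a bounded almost-everywhere limit of smooth compactly supported fields. Dominated and then monotone convergence give $\liminf NR_N^*(\kappa)\ge\int\pi V$. ∎

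### A.5 Proof of Theorem 2: construction

**Choosing the copies.** Fix $\epsilon>0$. By (8), each $\theta_0$ admits a channel $Q(u\mid x)$ with finitely many outputs such that

$$c_\theta(Q)<\kappa,\qquad J_\theta(Q)\succ0,\qquad\operatorname{tr}\big(G_\theta J_\theta(Q)^{-1}\big)<V(\theta,\kappa)+\epsilon \tag{10}$$

at $\theta=\theta_0$. By continuity, and by lower semicontinuity of $V$, (10) holds on a closed neighbourhood of $\theta_0$ in $\Theta$.

Choose finitely many such neighbourhoods $O_l$, with channels $Q_l$, whose relative interiors cover $\Theta$. On these compact sets the costs are at most some $\kappa'<\kappa$, and the inverses in (10) are bounded. By splitting outputs into duplicates, we may assume that all channels share an alphabet $\mathcal U$ in which every output has positive probability.

There is an $\eta>0$ such that the $\eta$-ball in $\Theta$ around any $\tilde\theta$ lies in some $O_{l(\tilde\theta)}$. All constants below are uniform in $\theta$.

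**The copying unit.** This is a continuous form of bits-back coding (Townsend et al., 2019), with the label as side information in the sense of Wyner and Ziv (1976). Between examples, the unit holds a number $\omega\in[0,1)$. Between an input and its label, it holds a pair in $\mathcal U\times[0,1)$. We use Lebesgue measure on the interval and counting measure on $\mathcal U$. The initial $\omega$ and the seeds $\zeta_i$ are independent and uniform on $[0,1)$.

Given $Q$ and a positive channel $\bar Q(u\mid y)$, the updates are as follows.

- At $x_i$, replace $\omega$ by $\omega+\zeta_i$ modulo 1. Divide $[0,1)$ into intervals of lengths $Q(u\mid x_i)$. Let $u_i$ index the interval that contains $\omega$, and stretch this interval onto $\{u_i\}\times[0,1)$.
- At $y_i$, divide $[0,1)$ into intervals of lengths $\bar Q(u\mid y_i)$. Shrink $\{u\}\times[0,1)$ onto the interval indexed by $u$.

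Both maps are injective and piecewise affine. They satisfy (1) with $j=\log Q(u_i\mid x_i)$ and $j=-\log\bar Q(u_i\mid y_i)$ respectively. Because of the seed, $u_i$ has law $Q(\cdot\mid x_i)$ given $x_i$ and the past.

The learner counts the pairs $(u_i,x_i)$ and $(u_i,y_i)$ with counters modulo $N+1$. These updates are translations and forget nothing. The whole update satisfies (1) by Fubini's theorem. With $q$ uniform, $M=O(\log N)$.

**The pilot.** For the first $n_0=\lceil N^{3/4}\rceil$ examples, use $u=x$ and a uniform $\bar Q$, with a separate table of counters. This forgets $n_0\log|\mathcal X|$.

Let $\tilde\theta\in\Theta$ minimize the Euclidean distance between the table $P(x)p_\vartheta(y\mid x)$ and the empirical frequencies. By regularity and compactness, $\theta\mapsto p_\theta$ has a Lipschitz inverse. Hence $\Delta=\theta-\tilde\theta$ satisfies $\mathbb E_\theta\|\Delta\|^4=O(n_0^{-2})$.

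**The budget.** For the remaining $n=N-n_0$ examples, use $Q=Q_{l(\tilde\theta)}$, and let $\bar Q$ be the law of $u$ given $y$ under task $\tilde\theta$. Given the pilot, each example forgets on average

$$\mathbb E_\theta\log\frac{Q(u\mid x)}{\bar Q(u\mid y)}=c_{\tilde\theta}(Q)+O(\|\Delta\|)\le\kappa'+O(\|\Delta\|).$$

The equality holds because the integrand is bounded on its support and $p_\theta$ is Lipschitz. Thus $B_\theta\le\kappa'N+o(N)\le\kappa N$ for large $N$.

**The gradient step.** What follows is the classical analysis of a one-step estimator. Condition on the pilot, and evaluate $D_u=D(\nu_u)$, $C_u=C(\nu_u)$ and $J$ at $\tilde\theta$. Set $\hat\theta=\tilde\theta-J^{-1}\nabla L(\tilde\theta)$. From (5),

$$-\nabla L(\tilde\theta)=\sum_u\hat D_u^\top C_u^+r_u(\tilde\theta),\qquad\hat D_u=\frac1{n\Pr(u)}\sum_{i:\,u_i=u}\nabla p_{\tilde\theta,x_i}.$$

In $L^4$, we have $\hat D_u-D_u=O(n^{-1/2})$ and $r_u(\tilde\theta)=O(n^{-1/2}+\|\Delta\|)$. Replacing $\hat D_u$ by $D_u$ therefore changes the gradient by $O(1/n+\|\Delta\|^2)$ in $L^2$.

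What remains is the average of the bounded i.i.d. vectors

$$D_{u_i}^\top C_{u_i}^+\big(\mathbf 1_{y_i}-p_{\tilde\theta,x_i}\big).$$

By Taylor's theorem and (4), their mean is $J\Delta+O(\|\Delta\|^2)$ and their covariance is $J+O(\|\Delta\|)$. So $\hat\theta-\theta$ is a centred vector with covariance $(J^{-1}+O(\|\Delta\|))/n$, plus a remainder of order $1/n+\|\Delta\|^2$ in $L^2$.

Predict with $T=\psi(\tilde\theta)+\nabla\psi(\tilde\theta)(\hat\theta-\tilde\theta)$. Then

$$T-\psi(\theta)=\nabla\psi(\tilde\theta)(\hat\theta-\theta)+O(\|\Delta\|^2).$$

Averaged over the pilot, the remainders have $L^2$ norm $O(N^{-3/4})$. Hence

$$N\,\mathbb E_\theta\|T-\psi(\theta)\|^2=\mathbb E_\theta\operatorname{tr}\big(G_{\tilde\theta}J_{\tilde\theta}(Q)^{-1}\big)+o(1).$$

With probability tending to one, both $\theta$ and $\tilde\theta$ lie in $O_{l(\tilde\theta)}$. By uniform continuity on that set and by (10), the right side is at most $V(\theta,\kappa)+\epsilon+o(1)$. Integrating against $\pi$ and letting $\epsilon\to0$ completes the proof. ∎

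### A.6 Proof of Theorem 3(a)

**The value of a Gaussian copy.** Fix $w\ne0$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Put $t=w^\top x$ and $x^\perp=\Pi x$. The score is $g=\xi x/\sigma^2$. For a copy $u$, the noise $\xi$ is independent of $(u,x)$. Let $m=\mathbb E[x^\perp\mid u,t]$.

The vector $\xi(x^\perp-m)$ has conditional mean zero given $(u,x)$. It also has conditional mean zero given $(u,t,\xi)$, which determines $(u,y)$. It is therefore orthogonal to $\mathcal A_u$, and

$$\operatorname{tr}(\Pi J_w(u)\Pi)\le\mathbb E\|\xi m\|^2/\sigma^4=\mathbb E\|m\|^2/\sigma^2 .$$

By the chain rule and the independence of $\xi$, $t$ and $x^\perp$,

$$c_w(u)\ge I(u;x^\perp\mid t,y)=I(u;x^\perp\mid t)=I(u,t;x^\perp).$$

We have $\mathbb E\|x^\perp-m\|^2=d-1-\mathbb E\|m\|^2$, and the Gaussian maximizes entropy at a given second moment. Hence

$$c_w(u)\ge-\frac{d-1}2\log\Big(1-\frac{\mathbb E\|m\|^2}{d-1}\Big).$$

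Combining these bounds with Theorem 1 gives

$$\operatorname{tr}(\Pi\mathcal F_w\Pi)\le(d-1)\,n_{d-1}(B_w)/\sigma^2. \tag{11}$$

**From information to risk.** Condition on $r=\|w\|$, so that $w$ is uniform on a sphere. Let $T=\mathbb E[w\mid s_{2N},r]$ and $R_r=\mathbb E[\|T-w\|^2\mid r]$. The test input is isotropic and independent of $(w,s_{2N})$, so $R\ge\mathbb ER_r$.

Until the last step, all expectations are conditional on $r$. Put $a=\mathbb E\|T\|^2=\mathbb E[w^\top T]=r^2-R_r$. By Jensen's inequality,

$$\mathbb E\|\Pi T\|^2=a-\mathbb E(w^\top T)^2/r^2\le aR_r/r^2 .$$

Regard $T$ as a fixed bounded function of the state, and put $\tau(w)=\mathbb E_wT$. Differentiating the Gaussian likelihood gives $\nabla\tau=\mathbb E_w[T\bar Z^\top]$, with $\bar Z$ defined as in Appendix A.4. The divergence theorem on the sphere states that $\mathbb E\operatorname{tr}(\Pi\nabla\tau)=(d-1)\mathbb E[w^\top\tau]/r^2$. With $\mathcal T_r=\mathbb E\operatorname{tr}(\Pi\mathcal F_w\Pi)$, the Cauchy–Schwarz inequality gives

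$$\frac{(d-1)a}{r^2}=\mathbb E\big[(\Pi T)^\top\Pi\bar Z\big]\le\sqrt{\frac{aR_r}{r^2}\,\mathcal T_r}.$$

Thus $(d-1)^2(r^2-R_r)\le r^2R_r\mathcal T_r$, which is trivially true if $a=0$. Equivalently,

$$R_r\ge\big(r^{-2}+\mathcal T_r/(d-1)^2\big)^{-1}.$$

Now average over $r$. Use the convexity of $z\mapsto1/z$, the identity $\mathbb Er^{-2}=1/(d-2)$, the bound (11), and the fact that $n_{d-1}$ is concave and increasing. This proves (a). ∎

### A.7 Proof of Theorem 3(b) and (c)

**Exact arithmetic.** Note that $n=N(1-\gamma^2)$. Let $X$ have rows $x_i^\top$. Let $K$ be the lower triangular matrix with $K_{ij}=\gamma^{i-j}$, so that $H=KX$ has rows $h_i^\top$. Then

$$\operatorname{tr}K=N,\qquad\|K\|_F^2\le N^2/n,\qquad\|K\|\le\frac1{1-\gamma}\le\frac{2N}n .$$

Put $\Delta=H^\top X/N-I$, which has mean zero. Two steps of (6) give $\hat w=(I-\Delta)H^\top y/N$, so

$$\hat w-w=-\Delta^2w+(I-\Delta)H^\top\xi/N. \tag{12}$$

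We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $z$ and a matrix $W$, it states that, with a universal $c>0$,

$$\Pr\big(|z^\top Wz-\operatorname{tr}W|>t\big)\le2\exp\big(-c\min\{t^2/\|W\|_F^2,\ t/\|W\|\}\big).$$

For unit vectors $v$ and $v'$, the variable $v^\top\Delta v'$ is such a centred form in the entries of $X$, with $\|W\|_F^2\le1/n$ and $\|W\|\le2/n$. A union bound over two $1/4$-nets of the sphere gives

$$\Pr(\|\Delta\|>2t)\le2\cdot81^d\exp\big(-c'n\min\{t^2,t\}\big).$$

Since $n\ge d$, it follows that $\mathbb E\|\Delta\|^4\le C(d/n)^2$.

The matrix $H$ is Gaussian, with $\mathbb E\|H\|_F^2\le dN^2/n$ and $\mathbb E\|H\|_F^4\le3(\mathbb E\|H\|_F^2)^2$. The two terms in (12) are uncorrelated. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat w-w\|^2\le d\,\mathbb E\|\Delta\|^4+\frac{\sigma^2}{N^2}\mathbb E\big[(1+\|\Delta\|)^2\|H\|_F^2\big]\le\frac{Cd^3}{n^2}+\frac{\sigma^2d}n\Big(1+C\sqrt{\frac dn}\Big). \tag{13}$$

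**Implementation.** Each of $N$, $d$, $\sigma$ and $1/\sigma$ is at most $\Lambda$. Let $\mathcal G$ be the event that $\|w\|$ and all entries of $X$ and $y$ have magnitude at most $\Lambda^2$. Gaussian moment bounds and a union bound give $\Pr(\mathcal G^c)\le C_p\Lambda^{-p}$ for every fixed $p$. Let $\delta=\Lambda^{-C_1}$, with $C_1$ a large universal constant.

- The *gated* first layer has a real state, initially uniform on $[0,\delta]^d$. It applies $h\leftarrow\gamma h+x_i$ at inputs and does nothing at labels. It forgets $dN\log(1/\gamma)=B_0$. With $q=\mathcal N(0,\Lambda I_d)$, its memory is $O(d\log\Lambda)$.
- The *ungated* first layer adds $\lfloor\gamma^{-i}x_i/\delta\rfloor$ to $d$ signed modular counters, and reads them with the factor $\gamma^i\delta$. A modulus $\gamma^{-N}\Lambda^{O(1)}$ prevents overflow on $\mathcal G$. It forgets nothing, and its memory is $B_0+O(d\log\Lambda)$.

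In both cases, on $\mathcal G$ the computed copy is within $N\delta$ of $h_i$ in every coordinate.

The second layer rounds its increments to multiples of $\delta$ and uses $d^2+d$ counters of modulus $\Lambda^{O(1)}$. It forgets nothing and adds $O(d^2\log\Lambda)$ memory. This gives the stated budgets.

The estimate $\hat w$ is a quadratic polynomial in the accumulated sums, and on $\mathcal G$ these sums are bounded by a fixed power of $\Lambda$. For large enough $C_1$, the computed estimate is therefore within $\Lambda^{-4}$ of $\hat w$ on $\mathcal G$.

The readout projects the estimate onto the ball of radius $\Lambda^2$ and multiplies it by $x_{\rm test}$. On $\mathcal G$, the projection cannot increase the error. The complement of $\mathcal G$ contributes $O(\Lambda^{-8})$ to the risk. Hence

$$\sqrt R\le\big(\mathbb E\|\hat w-w\|^2\big)^{1/2}+O(\Lambda^{-4}).$$

Since $\sigma^2d/n\ge\Lambda^{-2}$ and $d/n\ge\Lambda^{-1}$, the last term is absorbed by the constant in (13). This proves (b).

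**The limit.** In regime (c), $\log\Lambda=O(\log N)$, so we can take $B_0=(1-o(1))B$. The function $1-e^{-z}$ is concave and vanishes at zero. It follows that $n_d(B_0)$, $n_d(B)$ and $n_{d-1}(B)$ are asymptotically equivalent.

Each is at least a constant multiple of $\min\{N,B/d\}$, which is of larger order than $d\asymp\sigma^2$. The correction terms in (b) therefore vanish, and the term $1/(d-2)$ in (a) is negligible. Both bounds equal $(1+o(1))\,\sigma^2d/n_d(B)$. ∎
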